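\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Minimizing the Makespan Exactly in Pseudo-Polynomial Time on Two Identical Parallel Machines with a Fixed Loading--Unloading Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical parallel machines share one server, which loads each job and unloads
it as soon as its processing ends. Processing times are positive integers, and every
server operation takes the same integer time \(s\). Hasani and Werner showed that
makespan minimisation is NP-hard for every fixed \(s\) and strongly NP-hard when
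\(s\) is part of the input. They left open whether the problem with fixed \(s\) is
strongly NP-hard or pseudo-polynomially solvable. We give an exact pseudo-polynomial
algorithm, and a fully polynomial-time approximation scheme, for every fixed \(s\).
The exponent of the running time is polynomial in \(s\), and polynomial growth is
necessary under the Exponential Time Hypothesis. For fixed \(s\) and two machines,
the exact algorithm extends to the model in which jobs may wait for unloading and to
the classical model with a common setup time and no unloading.
\end{abstract}
\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server;
Loading--unloading operations; Pseudo-polynomial algorithm; Approximation scheme.

\section{Introduction}
\label{sec:introduction}

Makespan minimisation on two identical machines is a standard example of weak
NP-hardness. Only the two machine loads matter, and a subset-sum table lists all
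attainable loads. This argument breaks down when one robot or operator must place
each job on its machine and remove it again. The order of the jobs then matters,
because the machines must not request the server at the same time.

We consider problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\). Job \(J_j\) is loaded for
\(s\) time units, processed for \(p_j\) time units, and unloaded for \(s\) time
units, with no delay in between. It holds one of the two machines throughout, and a
single server performs all loading and unloading.

\citet{hasani2026a} proved that the decision problem is NP-complete for every fixed
\(s\ge1\), and strongly NP-complete when \(s\) is part of the input. Their second
reduction uses a value of \(s\) that exceeds all the numbers it encodes. They left
open whether a fixed value of \(s\) already makes the problem strongly NP-hard, or
whether a pseudo-polynomial algorithm exists.

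Machine loads alone cannot answer this question. Suppose that one machine receives
\(L\) jobs of total duration \(L+1\) each, and the other receives \(L+1\) jobs of
total duration \(L\) each. The loads are equal. If both machines work without
interruption, however, their job changes drift through all relative positions and
eventually collide, however large \(L\) is. Short jobs cause a second difficulty. A
job with \(p_j<2s\) cannot span a job change on the other machine, so such jobs
compete for room alongside longer ones.

Earlier work falls into three groups. The first concerns a server that performs
setups only. \citet{kravchenko1997} gave a pseudo-polynomial algorithm for two
machines and unit setup times; this is the closest exact result known to us.
\citet{hall2000} proved strong NP-hardness when the common setup time is part of the
input, and \citet{brucker2002} classified further cases. \citet{cheng2019} studied
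dedicated machines with given job sequences.

The second group analyses list scheduling and the longest-processing-time rule with
loading and unloading. \citet{jiang2015} obtained the tight ratios \(12/7\) and
\(4/3\) for two machines and \(s=1\). \citet{hasani2026a} treated \(s\ge2\), and
\citet{hasani2026b} treated unit server times on more machines. The third group
varies the model. \citet{xie2012} allowed a delay before unloading, and
\citet{elidrissi2023} developed integer programs and heuristics for job-dependent
server times.

We obtain three results. Let \(E=\sum_j(p_j+2s)\). First, problem
\(P2,S1\mid s_j=t_j=s\mid C_{\max}\) can be solved exactly in time \(E^{O(s^c)}\),
where \(c\) is an absolute constant (Theorem~\ref{thm:main}). This answers the
question of Hasani and Werner for every fixed \(s\). The exponent is large, so the
result classifies the problem and is not meant as a practical method.

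Second, for every fixed \(s\) there is a fully polynomial-time approximation scheme
(FPTAS). Moreover, the exponent of the exact algorithm cannot be reduced to
\(s^{o(1)}\) unless the Exponential Time Hypothesis fails
(Corollaries~\ref{cor:fptas} and~\ref{cor:eth}).

Third, the same running time is achieved when jobs may wait on their machines before
unloading, and for the setup-only problem \(P2,S1\mid s_j=s\mid C_{\max}\)
(Theorem~\ref{thm:variants}). The latter result extends that of
\citet{kravchenko1997} from unit setups to every fixed common setup time.

The proof shows that some optimal schedule consists of three kinds of parts. In parts
of the first kind, both machines have many different job lengths. We prove that
collisions there can be avoided once some pairs of equal jobs are set aside, so that
essentially only the loads matter. In parts of the second kind, the jobs appear in
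sorted order, apart from those with one of a few exceptional lengths. There are only
few parts of these two kinds. Each of the remaining parts contains at most one job of
non-exceptional length.

Our description of schedules builds on the blocks and the containment argument of
\citet{hasani2026a}. Rearranging pieces along an Euler tour is a familiar device in
no-wait sequencing, related to the method of \citet{gilmore1964}. Keeping a small
reserve for later repairs is in the spirit of the absorbing method of
\citet{rodl2006}.

Section~\ref{sec:prelim} represents schedules as blocks and walks.
Section~\ref{sec:reorder} develops tools for reordering jobs, and
Section~\ref{sec:structure} derives the normal form. Section~\ref{sec:algorithm}
presents the algorithm and its consequences, and Section~\ref{sec:conclusion} lists
open questions. One technical proof is given in the appendix.

\section{Problem definition and preliminaries}
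\label{sec:prelim}

The numbers \(s,p_1,\ldots,p_n\) are positive integers. The \emph{length} of \(J_j\)
is \(e_j=p_j+2s\), and the jobs are indexed so that \(e_1\le\cdots\le e_n\). Let
\(C^*\) be the optimal makespan. Once the orders on the machines and on the server are
fixed, the start times are subject only to integral difference constraints. We may
therefore assume that they are integers. Throughout, we use
\[
D=2s,\qquad \rho=800D^2,\qquad R=8\rho D .
\]
Two numbers are \emph{close} if they differ by less than \(D\).

An \emph{item} is a job or an \emph{idle unit}, which has length one. We write
\(e(\cdot)\) for the length of an item or the total length of a set of items. A
\emph{block} consists of jobs \(h_1,\ldots,h_k\), called \emph{hosts}, disjoint sets
\(N_1,\ldots,N_k\) of further items, and integers \(o_0,\ldots,o_k\) such that
\begin{equation}
o_0=o_k=s,\qquad o_i\ge D\quad(0<i<k),\qquad
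e(h_i)=o_{i-1}+e(N_i)+o_i\quad(1\le i\le k).
\label{eq:block}
\end{equation}
The items of \(N_i\) are \emph{nested} in \(h_i\), and \(o_1,\ldots,o_{k-1}\) are the
\emph{overlaps}. Hosts alternate between the machines, and \(N_i\) lies on the machine
opposite to \(h_i\). The reverse of a block is again a block.

\begin{lemma}[Block representation]
\label{lem:blocks}
Suppose that the jobs are arranged in \(b\) blocks with \(w\) idle units in total, and
call \(\kappa=w+Db\) the \emph{cost}. Then there is a feasible schedule of makespan
\((E+\kappa)/2\). The minimum cost is \(2C^*-E\).
\end{lemma}

\begin{proof}
Start \(h_{i+1}\) exactly \(o_i\) time units before \(h_i\) completes. This interval
begins with the loading of \(h_{i+1}\) and ends with the unloading of \(h_i\), and the
two operations are disjoint since \(o_i\ge2s\). Run \(N_i\) serially on the other
machine, beginning \(o_{i-1}\) units after the start of \(h_i\). This is feasible.
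Apart from the idle units, one machine is idle during the first \(s\) units of the
block and one during the last \(s\) units. Running the blocks one after another gives
the stated makespan.

Conversely, view the jobs of an optimal schedule as half-open time intervals, and take
the inclusion-maximal ones as hosts. Only consecutive hosts can intersect, because
there are two machines. Their intersection contains a loading and an unloading, so it
has length at least \(D\). Start a new block whenever two consecutive hosts are
disjoint. Every other job lies between the loading and the unloading of a host and
meets no further host. Adding idle units gives \eqref{eq:block}, and the blocks have
total duration at most \(C^*\).
\end{proof}

A \emph{transfer} moves an item of length \(f\) from \(N_i\) to \(N_j\), where
\(i\equiv j\pmod2\). The equations in \eqref{eq:block} are restored by changing the
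overlaps between \(h_i\) and \(h_j\) alternately by \(+f\) and \(-f\), with \(+f\) next
to \(h_i\). The result is a block of the same cost if all overlaps remain at least
\(D\).

We also read blocks as \emph{walks} on the \emph{states} \(s,s+1,\ldots\). A move uses
one item, of length \(e\), and has one of three forms:
\begin{itemize}
\item an \emph{opening move} \(s\to e-s\), which uses a job and costs \(D\);
\item a \emph{host move} \(x\to e-x\), which uses a job and requires \(x\ge D\);
\item a \emph{nest move} \(x\to x-e\), which costs one if it uses an idle unit.
\end{itemize}
There are no other costs. Sequences of blocks correspond to walks from \(s\) to \(s\),
and each opening move begins a block.

Let \(X\) be a set of lengths. A walk is \emph{\(X\)-sorted} if its jobs with lengths
outside \(X\) appear in non-decreasing order of length. It is \emph{\(X\)-plain} if it
has at most one such job. Both properties persist when \(X\) is enlarged.

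\section{Reordering jobs without idle time}
\label{sec:reorder}

\subsection{Positions}

A \emph{position} \((x;A,B)\) consists of a state \(x\ge D\) and two disjoint sets of
jobs, each job of length at least \(2D\), such that
\begin{equation}
|e(A)-x|\ge D,\qquad y:=|e(A)-x-e(B)|\ge D.
\label{eq:position}
\end{equation}
We call \(A\) and \(B\) the \emph{sides}, \(A\) the \emph{active} side, and \(y\) the
\emph{exit value}. The set \(A\) is intended for the machine that becomes free first,
and \(B\) for the machine that becomes free \(x\) units later.

Let \(g\) be a further job with \(e(g)\ge y+s\). A \emph{realization} with
\emph{closing host} \(g\) is a walk of host and nest moves from \(x\) to \(e(g)-y\)
that uses exactly \(A\cup B\cup\{g\}\) and has \(g\) as its last host.

A job \(j\in A\) is \emph{playable} if its length \(e\) is close to neither \(x\) nor
\(x+e(B)\). Playing it means a nest move to \((x-e;A\setminus\{j\},B)\) if \(e<x\), and
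a host move to \((e-x;B,A\setminus\{j\})\) if \(e>x\). In both cases we obtain a
position with the same exit value. A position is \emph{final} if \(e(A)\le x-D\). A
final position is realized by nesting \(A\), making \(g\) a host, and nesting \(B\).
Thus, to realize a position, it suffices to play until a final position is reached.

A position is \emph{rich} if each side contains at least \(R\) different lengths. A
\emph{pair} consists of two jobs of equal length. The following lemma is proved in
Appendix~\ref{app:rich}.

\begin{lemma}[Rich positions]
\label{lem:rich}
Given a rich position and a closing host, one can remove some pairs and find a
realization of the remaining jobs with the same initial state and exit value. The time
needed is polynomial in the total length of the jobs.
\end{lemma}

A \emph{stretch} is a run \(h_i,\ldots,h_j\) of hosts of a block, with \(1<i\) and
\(j<k\), together with their nested items, in which all items have length at least
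\(2D\). Let \(A\) be the set of its jobs on the machine of \(h_i\), and \(B\) the set of
the others. By \eqref{eq:block}, \((o_{i-1};A,B)\) is a position with exit value
\(o_j\). Any realization with closing host \(h_{j+1}\) can replace the stretch and the
host move of \(h_{j+1}\).

\begin{lemma}[Rich or sorted]
\label{lem:dichotomy}
For the position of a stretch, at least one of the following holds.
\begin{enumerate}
\item The jobs can be redistributed between the sides, without changing \(e(A)\) and
      \(e(B)\), so that the position becomes rich.
\item For some set \(X\) of \(O(DR)\) lengths, it has a realization that is a
      concatenation of \(O(D)\) \(X\)-sorted walks.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that one machine, say machine 2, has fewer than \(R\) lengths in the
stretch. Put them into \(X\).

Call a position \((x;A,B)\) \emph{free} if \(e(A')\) is not close to \(x+e(B')\) for any
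\(A'\subseteq A\) and \(B'\subseteq B\). Starting from a free position, every job of the
active side is playable at every step. We can therefore use the jobs of each side in
non-decreasing order. The resulting realization consists of at most three \(X\)-sorted
walks, one of which is the move of the closing host.

Call a substretch \emph{good} if its position is free or it has fewer than \(R\)
lengths on machine 1. In the second case, adding these lengths to \(X\) makes the
substretch \(X\)-sorted as it stands. From left to right, cut off shortest substretches
\(P_1,P_2,\ldots\) that are not good, until the remainder is good. Each \(P_i\) is a
good, possibly empty, substretch followed by one host and its nested jobs, which we can
sort. If there are fewer than \(4D\) pieces \(P_i\), statement 2 follows.

Otherwise, let \((x;A,B)\) be the position of the whole stretch, and put
\(z(S)=x+e(S\cap B)-e(S\cap A)\). As \(P_i\) is not free, there is a set \(S_i\) with
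\[
P_1\cup\cdots\cup P_{i-1}\subseteq S_i\subseteq P_1\cup\cdots\cup P_i,
\qquad |z(S_i)|<D.
\]
Among the \(2D\) indices \(2,4,\ldots,4D\), some \(i<j\) satisfy \(z(S_i)=z(S_j)\). The
set \(S_j\setminus S_i\) has equal loads on the two machines. Move each of its jobs to
the opposite machine. Machine 1 keeps at least \(R\) lengths from \(P_1\), and machine 2
receives at least \(R\) lengths from \(P_{i+1}\). This gives statement 1.
\end{proof}

\subsection{Inserting pairs}

A pair of jobs of length \(L\) can be inserted, at no cost, at any overlap \(o\) that is
not close to \(L\). If \(o\le L-D\), both jobs become hosts, and \(o\) is replaced by
the overlaps \(o,L-o,o\). If \(o\ge L+D\), one job is nested in each of the two adjacent
hosts, and the overlap becomes \(o-L\).

Put \(I(\theta)=[D,\theta-D]\cup[\theta+3D,2\theta-D]\). For \(\theta\ge2D\), a block is
\emph{\(\theta\)-absorbing} if it has at least four hosts and satisfies one of the
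following conditions.
\begin{itemize}
\item[(A1)] \(\theta\ge6D\), and its items shorter than \(2D\) have total length at
            least \(4D\).
\item[(A2)] It contains a job with length in \([2D,\theta-2D]\).
\item[(A3)] It contains a job of length \(\theta\) and has an overlap in \(I(\theta)\).
\end{itemize}

\begin{lemma}[Absorption]
\label{lem:absorb}
Any collection of pairs with job lengths at least \(\theta\) can be inserted into a
\(\theta\)-absorbing block in polynomial time, without changing its cost or its first
and last host.
\end{lemma}

\begin{proof}
Conditions (A1) and (A2) survive insertions and transfers, so in these cases it suffices
to insert one pair, of length \(L\ge\theta\). We may assume that all overlaps are close
to \(L\). Every host is then longer than \(L-D\), so the items named in the condition
are nested. There is a set \(U\) of items, nested in hosts of one parity, with
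\[
2D\le e(U)\le L-2D.
\]
Under (A2), take the given job. Under (A1), the short items in the hosts of one parity
have total length at least \(2D\), and a minimal subset with this property has length
below \(4D\).

Let \(h\) and \(h'\) be the first and the last host of this parity. They are different.
Transfer all of \(U\) either to \(h\) or to \(h'\). In both cases every overlap remains
larger than \(L-D-e(U)\ge D\). The two resulting values of the overlap after \(h\)
differ by \(e(U)\ge2D\). One of them is not close to \(L\), and we insert the pair there.

Now assume (A3), with overlap \(o\in I(\theta)\). If \(o\le\theta-D\), all pairs can be
inserted as hosts at \(o\). Otherwise, if some pair has length \(L<\theta+2D\), nest it
at \(o\). This creates the overlap \(o-L\in[D,\theta-D]\), which takes all other pairs.
If there is no such pair, apply (A2) with \(\theta+2D\) in place of \(\theta\).
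\end{proof}

\subsection{Plans}

A \emph{pool move} from \(x\) to \(e(g)-y\) consists of a rich position \((x;A,B)\) with
exit value \(y\), called its \emph{pool}, and a closing host \(g\). It has no cost. A
\emph{plan} consists of a walk from \(s\) to \(s\), in which pool moves are allowed, and
a collection of \emph{deferred} pairs. Together they use every job once. Its cost and
its blocks are those of the walk.

A plan is \emph{\(\theta\)-safe} if all jobs in pools and deferred pairs have length at
least \(\theta\), and either \(\theta=\infty\) or one of its blocks is
\(\theta\)-absorbing. In checking the last condition, we disregard the jobs in pools and
count only the initial states of ordinary host moves as overlaps. A plan is \emph{safe}
if it is \(\theta\)-safe for some \(\theta\).

\begin{lemma}[From plans to schedules]
\label{lem:plan}
A safe plan of cost \(\kappa\le E\) can be turned into a schedule of makespan
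\((E+\kappa)/2\) in time polynomial in \(E\).
\end{lemma}

\begin{proof}
Replace every pool move by a realization from Lemma~\ref{lem:rich}. The absorbing block
remains absorbing. Insert the removed and the deferred pairs into it by
Lemma~\ref{lem:absorb}, and apply Lemma~\ref{lem:blocks}.
\end{proof}

\section{The structure of an optimal schedule}
\label{sec:structure}

A plan is \emph{\(q\)-normal} if there are a set \(X\) of at most \(q\) lengths and a set
\(Q\) of at most \(q\) states such that its blocks can be cut into the following pieces:
\begin{itemize}
\item at most \(q\) pool moves in total;
\item at most \(q\) \(X\)-sorted walks in total;
\item any number of \(X\)-plain walks with both ends in \(Q\).
\end{itemize}

\begin{proposition}[Normal form]
\label{prop:normal}
There is a polynomial \(q=q(s)\) such that every instance has a safe \(q\)-normal plan of
cost \(2C^*-E\).
\end{proposition}

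We first show that only few blocks need attention, and then treat these blocks one at a
time.

\subsection{Segments}

Fix a threshold \(\theta\ge2D\) and put \(K=2\theta+D\). A \emph{filler} is an item
shorter than \(\theta\), and a \emph{contact} is an overlap smaller than \(K\). Cutting
the blocks at all contacts gives \emph{segments}. Each has two \emph{end values}, which
are contacts or equal to \(s\). A segment is \emph{outer} if it has an end value \(s\),
and \emph{inner} otherwise. It is \emph{simple} if it has one host and all its nested
items are fillers. A filler that is a host forms a simple segment. Hence all fillers of a
non-simple segment are nested.

Regard each segment as an undirected edge between its end values. Since segments can be
reversed, every Euler tour of this multigraph from \(s\) describes a sequence of blocks.
Their number is half the degree of \(s\). If we delete an even number of parallel edges
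and keep at least one, the multigraph remains connected with even degrees. The deleted
edges form a closed trail, in any order and from either end value, and this trail can be
spliced into an Euler tour of the remainder. We call this operation \emph{regrouping}. It
can be applied to all classes of parallel edges at once. When it is applied to inner
segments of one block, the first and the last host can be kept.

Suppose that one host of a segment is distinguished. The \emph{imbalance} of the segment
is the total length of its items on the machine of this host minus the total length of
its other items. By \eqref{eq:block}, a segment with end values \(u,v\) has one of the
four imbalances \(\pm u\pm v\).

\begin{lemma}[Sorted chain]
\label{lem:chain}
Take an even number \(m\) of segments with the same imbalance. Let \(g_i\) be the
distinguished host of segment \(i\), let \(F_i\) be a set of items nested in it, and put
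\(c_i=e(g_i)-e(F_i)\). Suppose that \(u\ge D\) and \(u+D\le c_1\le\cdots\le c_m\). Then
\(g_1,F_1,\ldots,g_m,F_m\) is a walk from \(u\) to a state \(x\ge D\), with hosts \(g_i\).

Put each remaining item of segment \(i\) into \(A\) if it is on the machine of \(g_i\)
and \(i\) is odd, or on the opposite machine and \(i\) is even. Put all other remaining
items into \(B\). Then \(e(A)-x-e(B)=-u\).
\end{lemma}

\begin{proof}
Let \(x_0=u\) and \(x_i=c_i-x_{i-1}\). Then \(x_1\ge D\) and
\(x_{i+1}-x_{i-1}=c_{i+1}-c_i\ge0\), so all \(x_i\) are at least \(D\). The alternating
sum of the imbalances is zero. Hence
\[
e(A)-e(B)=(c_2-c_1)+\cdots+(c_m-c_{m-1})=x_m-u. \qedhere
\]
\end{proof}

\subsection{Bounding the number of non-simple blocks}

\begin{lemma}
\label{lem:few}
Let \(\theta=2D\). In some optimal sequence of blocks, all but \(O(D^6)\) blocks consist
of simple segments only.
\end{lemma}

\begin{proof}
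Here \(K=5D\). Call a host a \emph{carrier} if a job shorter than \(2D\) is nested in it;
idle units do not count. Choose an optimal sequence with the fewest carriers and, subject
to this, the most contacts.

No segment has two carriers of the same parity. Otherwise, transfer short jobs from one
to the other until the first has none left or a new contact appears. Each transfer is
feasible, since the overlaps it changes are at least \(K\) beforehand. Both outcomes
contradict our choice.

At most two outer segments have two carriers. Otherwise, two such segments lie in
different blocks. Reverse these blocks if necessary, so that one segment ends the first
block and the other begins the second. Concatenate the two host sequences, with the value
\(s\) at the junction. The equations in \eqref{eq:block} hold. Both segments have
carriers of both parities, so we can transfer a short job across the junction in a way
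that increases its value. Every job is longer than \(D\), so the junction becomes a valid
overlap, and the other overlaps remain valid. This saves a block and contradicts
optimality.

In every other non-simple outer segment, distinguish the carrier, or any host if there is
none. Classify these segments by end values and imbalance. There are \(O(D)\) classes.
Suppose that a class has more than \(m\) members, where \(m\) is even. Delete \(m\) of
them, containing \(W\) idle units in total. The remaining segments form a sequence with at
least \(m/2\) fewer blocks. Thus the cost falls by at least \(ms+W\).

We schedule the deleted jobs in one new block, with the help of auxiliary jobs. An
auxiliary first host of length \(s+D\) leads to state \(D\). Apply Lemma~\ref{lem:chain}
with \(u=D\), where \(F_i\) consists of the jobs shorter than \(2D\) in segment \(i\). We
have \(c_i\ge2D\), because \(g_i\) has an overlap of at least \(K\) or a nested job of
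length at least \(2D\). Drop the idle units from \(A\) and \(B\). Only jobs of length at
least \(2D\) remain, and \(|e(A)-x-e(B)|\le W+D\).

Add auxiliary jobs of lengths \(2D,\ldots,2D+R-1\) to both sides. If the second condition
in \eqref{eq:position} fails, add a job of length \(2D\) to \(B\). If the first one fails,
add such a job to both sides. We obtain a rich position with \(y\le W+3D\). Apply
Lemma~\ref{lem:rich} with an auxiliary closing host of length \(y+s\), and insert the
removed pairs as hosts at the first overlap, which equals \(D\).

The new block has no idle units, and its auxiliary jobs have total length at most
\(W+O(R^2)\). Omitting them leaves a feasible schedule of the original jobs, whose makespan
\(C\) satisfies
\[
2C\le2C^*-ms+O(R^2).
\]
Therefore \(m=O(R^2/s)\), and there are \(O(R^2)=O(D^6)\) non-simple outer segments.

Finally, regroup the non-simple inner segments so that, in each of the \(O(D^2)\) parallel
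classes, all but at most two are consecutive. They then lie in \(O(D^2)\) blocks.
\end{proof}

\subsection{The normal form of one block}

\begin{lemma}
\label{lem:one}
There is a polynomial \(q_0=q_0(s)\) such that the jobs of any block have a safe
\(q_0\)-normal plan consisting of one block with the same cost and the same first and last
host.
\end{lemma}

\begin{proof}
A block with at most three hosts can be written as at most six sorted walks. A block without
a job of length at least \(2D\) is \(X\)-sorted for \(X=\{1,\ldots,2D\}\). In both cases take
\(\theta=\infty\). We now exclude these cases.

A \emph{\(\theta\)-version} is a block with at least four hosts and with the given first and
last host, which consists of the given items except for some pairs of length at least
\(\theta\). These pairs will be deferred. We construct a \(\theta\)-absorbing
\(\theta\)-version that has the following form, for sets \(X\) and \(Q\) of size \(O(D^5)\):
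\begin{itemize}
\item[(\(*\))] it consists of \(X\)-plain segments with end values in \(Q\), of \(O(D^5)\)
\emph{marked} hosts with their nested items, and of \(O(D^5)\) stretches in which all jobs
have length at least \(\theta\).
\end{itemize}

\paragraph{Step 1: the threshold.}
If the items shorter than \(2D\) have total length at least \(4D\), put \(\theta=6D\). Every
\(\theta\)-version then satisfies (A1).

Otherwise, let \(\ell\) be the smallest job length in the block that is at least \(2D\).
Suppose that some \((\ell+2D)\)-version has an overlap in \(I(\ell)\). It satisfies (A3) with
\(\theta=\ell\), and it has fewer than \(4D\) items shorter than \(\ell\). Mark the first and
the last host, and every host that is or contains such an item. This gives \((*)\), and we
proceed to Step 5.

If there is no such version, put \(\theta=\ell+2D\). Every \(\theta\)-version then satisfies
(A2), and its contacts lie in
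\[
(\ell-D,\ell+3D)\cup(2\ell-D,2\ell+5D).
\]

In both remaining cases, every \(\theta\)-version is \(\theta\)-absorbing, there are \(O(D)\)
filler lengths, and there are \(O(D)\) possible contact values. Put the filler lengths into
\(X\) and the contact values into \(Q\). Call a host \emph{mixed} if it has a nested filler
and belongs to a non-simple segment. Choose a \(\theta\)-version with the fewest mixed hosts
and, subject to this, the most contacts. Regrouping changes neither number.

\paragraph{Step 2: segments with two mixed hosts.}
The transfer argument in the proof of Lemma~\ref{lem:few} shows that no segment has two mixed
hosts of the same parity. We claim that each parallel class contains at most two inner
segments with two mixed hosts.

Otherwise, regroup so that two such segments \(S,S'\) are adjacent, and let \(o\) be the
contact between them. A filler can be transferred from \(S\) to \(S'\) between the two odd
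mixed hosts or between the two even ones. One choice increases \(o\) and the other decreases
it. Use the first if \(o<D+\theta\), and the second otherwise. Then \(o\) stays in \([D,K)\).
Repeat until a mixed host of \(S\) has no filler left or a new contact appears. All these
transfers are feasible, no contact is lost, and no host becomes mixed. Both outcomes
contradict the choice of the version.

\paragraph{Step 3: segments with one mixed host.}
Distinguish the mixed host of each such inner segment, and classify the segments by end values
and imbalance. There are \(O(D^2)\) classes. Within a class, select segments one at a time for
as long as possible. Each selected segment must have a \emph{representative}: a job that is
neither a filler nor the mixed host, and whose length differs from those of the earlier
representatives.

We claim that fewer than \(4R\) segments are selected. Otherwise, there are \(m=2R\) of them
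whose representatives all lie on the machine of the mixed host, or all lie on the opposite
machine. Delete these \(m\) segments, and let \(u\) be one of their end values. At least three
segments of the class remain. By regrouping, we may assume that one of them is entered from
\(u\). Let \(g\) be its first host.

Apply Lemma~\ref{lem:chain} to the deleted segments, with \(F_i\) the set of all fillers of
segment \(i\). We have \(c_i\ge u+D\), since one overlap of \(g_i\) equals \(u\) or is at least
\(K>u\), and the other is at least \(D\). Each of \(A\) and \(B\) receives \(R\)
representatives. Moreover,
\[
e(A)-x=e(B)-u\ge R\theta-K\ge D.
\]
Hence \((x;A,B)\) is a rich position with exit value \(u\), and it contains no filler. Replace
the host move of \(g\) by the chain, followed by a realization from Lemma~\ref{lem:rich} with
closing host \(g\). The result is a \(\theta\)-version. It has no new mixed host, because every
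nested filler has kept its host and all simple segments are unchanged.

In this version, the overlap before \(g_1\) is the contact \(u\), and only fillers are nested
in \(g_1\). Transfer fillers from \(g_3\) to \(g_1\) as long as \(g_3\) has one and the overlap
after \(g_1\) is at least \(K\). This overlap is the only one that decreases, so the transfers
are feasible. At the end, \(g_3\) has no filler or \(g_1\) forms a simple segment. There are
now fewer mixed hosts than in the chosen version, a contradiction.

Add the lengths of all representatives to \(X\). Every segment that was not selected is then
\(X\)-plain, since only its mixed host can have a length outside \(X\).

\paragraph{Step 4: the remaining segments.}
Simple segments are \(X\)-plain. Regroup the non-simple inner segments without fillers into
\(O(D^2)\) runs. Each run is a stretch. There remain the outer segments, the segments with two
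mixed hosts, and the selected segments, which number \(O(D^2R)=O(D^5)\) in total. Mark their
mixed hosts and the first and last host of the block. Their unmarked hosts form stretches
without fillers. This gives \((*)\).

\paragraph{Step 5: the plan.}
Choose witnesses for the absorbing property: four hosts, the host that is or contains the job
in (A2) or (A3), and the two hosts at the overlap in (A3). Mark those that lie in stretches,
splitting these stretches. The items in (A1) lie in no stretch. Also mark the last host of each
stretch, so that every remaining stretch is followed by a marked host.

Apply Lemma~\ref{lem:dichotomy} to each nonempty stretch. It becomes a pool move or \(O(D)\)
sorted walks, and \(O(DR)\) lengths are added to \(X\). Each marked host with its nested items
contributes at most two sorted walks. The resulting plan is \(\theta\)-safe and
\(O(D^9)\)-normal.
\end{proof}

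\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Take the blocks given by Lemma~\ref{lem:few}. Their simple segments are
\(\{1,\ldots,2D\}\)-plain and have end values below \(5D\). Apply Lemma~\ref{lem:one} to each of
the \(O(D^6)\) blocks that contain another segment, and unite all the sets \(X\) and all the
sets \(Q\). The combined plan is \(\theta\)-safe for the smallest threshold \(\theta\) obtained.
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

\subsection{Exact solution}

\begin{theorem}[Pseudo-polynomial algorithm]
\label{thm:main}
There is an absolute constant \(c\) such that problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\) can
be solved exactly in time
\[
\boxed{E^{O(s^c)}.}
\]
In particular, it is solvable in pseudo-polynomial time for every fixed integer \(s\ge1\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:plan}, it suffices to find a safe plan of minimum cost. This cost is at most
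\(E\), since \(C^*\le E\), and all states are at most \(E\). Let \(q\) be as in
Proposition~\ref{prop:normal}. Enumerate the set \(X\), the threshold
\(\theta\in\{2D,\ldots,E+6D\}\cup\{\infty\}\), the number of pools, and the initial state and
exit value of each pool. There are \(E^{O(q)}\) choices. For each one, we run a dynamic program.

A \emph{partial plan} consists of a collection of walks, each coloured red or blue, the present
contents of the pools, and some deferred pairs. Red is used for the absorbing block. Jobs with
lengths outside \(X\) are taken in index order. Other jobs and idle units can be taken at any
time. Starting from the empty partial plan, we allow four operations:
\begin{enumerate}
\item take an item and create a coloured walk of one move with it, where a job may also serve
      as the closing host of a pool that does not yet have one;
\item concatenate two walks of the same colour whose ends match;
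\item take a job of length at least \(\theta\) and add it to a side of a pool;
\item take two jobs of equal length at least \(\theta\) and defer them.
\end{enumerate}
The \emph{type} of a walk consists of its colour, its initial state, and its final state. We keep
only partial plans of cost at most \(E\) with at most \(2q^2+2q+3\) different types.

The \emph{signature} of a partial plan records:
\begin{itemize}
\item the number of used jobs of each length in \(X\), the number of other used jobs, and the
      cost;
\item the types of its walks, with multiplicities;
\item for each pool, whether it has a closing host, the two loads, and the first \(R\) different
      lengths received by each side (or all of them, if there are fewer);
\item for the red walks together, the numbers of opening moves and of hosts, the total length of
      the items shorter than \(2D\), and whether the job in (A2), the job in (A3), and the
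      overlap in (A3) have occurred.
\end{itemize}
There are \(E^{O(q^2+qR)}\) signatures. The signature determines which operations are possible
and which signatures result. We compute all reachable signatures and store one partial plan for
each.

We accept a signature if all jobs are used, each pool has a closing host and is a rich position
with the prescribed values, and there is at most one walk of each colour, leading from \(s\) to
\(s\). If \(\theta<\infty\), we also require a red walk that is a single \(\theta\)-absorbing
block. These conditions depend only on the signature. Every accepted signature yields a safe plan.

It remains to show that the plan of Proposition~\ref{prop:normal} is reachable. Jobs of equal
length are interchangeable. We may therefore assume that the jobs with lengths outside \(X\) appear
in index order within each sorted walk, and that each deferred pair of such jobs has consecutive
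indices. Go through these jobs in index order. If the next one belongs to a pool or a deferred
pair, use operation 3 or 4. If it belongs to a sorted walk, extend the prefix of that walk up to
this job. If it belongs to a plain walk, build that walk completely. Afterwards, complete all
pieces, pools and pairs with the remaining items, and concatenate the pieces of each colour from
left to right.

At any time, the completed plain walks have at most \(2q^2\) types. There are at most \(2q\) pool
moves and prefixes of sorted walks, and at most three further walks. Thus the bound on the number
of types holds throughout, and the cheapest accepted signature has cost \(2C^*-E\).
\end{proof}

\subsection{Approximation and the dependence on \texorpdfstring{\(s\)}{s}}

\begin{corollary}
\label{cor:fptas}
For every fixed integer \(s\ge1\), problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\) has an FPTAS.
\end{corollary}

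\begin{proof}
Let \(0<\varepsilon\le1\). If \(e_n<16sn/\varepsilon\), then \(E<16sn^2/\varepsilon\), and we apply
Theorem~\ref{thm:main}. Otherwise, \(8sn\le\varepsilon C^*/2\). Problem \(P2\mid\mid C_{\max}\) has
an FPTAS \citep{sahni1976}. Applied to the lengths \(e_j\), it gives an assignment with both loads at
most \((1+\varepsilon/2)C^*\).

Among the machines that still have unscheduled jobs, repeatedly choose one that becomes free first,
and start its next job as early as possible. Only the last scheduled job of the other machine can
interfere. Each of the four combinations of their server operations excludes an open interval of
start times of length \(2s\). Every job is therefore delayed by at most \(8s\), and the makespan is
at most \((1+\varepsilon)C^*\).
\end{proof}

The Exponential Time Hypothesis implies that 3-SAT with \(N\) variables cannot be solved in time
\(2^{o(N)}\) \citep{impagliazzo2001}.

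\begin{corollary}
\label{cor:eth}
Under the Exponential Time Hypothesis, there is a constant \(\delta>0\) such that no algorithm solves
the problem for all \(s\) in time \(E^{O(s^\delta)}\).
\end{corollary}

\begin{proof}
The decision problem is strongly NP-complete when \(s\) is part of the input
\citep[Theorem~2]{hasani2026a}. Hence 3-SAT with \(N\) variables reduces in polynomial time to
instances with \(s\le E\le N^a\), for some constant \(a\). For \(\delta<1/a\), we have
\(E^{O(s^\delta)}=2^{o(N)}\).
\end{proof}

\subsection{Two related models}

\begin{theorem}
\label{thm:variants}
The running time of Theorem~\ref{thm:main} is also achieved for
\begin{enumerate}
\item the variant in which a processed job may wait on its machine until it is unloaded;
\item problem \(P2,S1\mid s_j=s\mid C_{\max}\), in which the server performs a setup of length \(s\)
      immediately before each job and no unloading.
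\end{enumerate}
\end{theorem}

\begin{proof}
Waiting amounts to choosing integer lengths \(e'_j\in[e_j,E]\) and then scheduling without waiting.
By exchanging jobs, we may assume that \(e'_1\le\cdots\le e'_n\). Apply
Proposition~\ref{prop:normal} to an optimal choice of these lengths. The jobs with \(e'_j\in X\) form
at most \(q\) intervals of indices, which we enumerate together with \(X\). The dynamic program
chooses the length of every other job when it takes that job. All differences \(e'_j-e_j\) are added
to the cost. The rest of the proof is unchanged.

For the second problem, assume \(n\ge2\) and double all times. The jobs now have lengths
\(f_j=D+2p_j\), and the server constraint says that any two start times differ by at least \(D\). We
claim that the optimal makespan is the shortest duration of a single block, with a first host \(g\)
and a different last host \(g'\), whose job lengths satisfy
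\begin{equation}
e'_g\ge f_g-s,\qquad e'_{g'}\ge f_{g'}+s,\qquad e'_j\ge f_j\quad(j\ne g,g').
\label{eq:setup}
\end{equation}

Given such a block, start \(g\) earlier by \(s\). Any two start times now differ by at least \(D\),
and all jobs, with their lengths \(f_j\), complete at least \(s\) units before the end of the block.
This is a setup schedule whose makespan is at most the duration of the block.

Conversely, take an optimal setup schedule on \([0,C)\), with first job \(g\). We may assume that the
first two jobs use different machines, since otherwise \(g\) can be moved to the other machine. Extend
every job to the next start on its machine, or to \(C\). Move the start of \(g\) from \(0\) to \(s\),
and extend a last job \(g'\ne g\) to \(C+s\). The first two loadings occupy \([s,D)\) and \([t,t+s)\),
where \(t\ge D\) is the second start time. All other operations come in consecutive twos, filling
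\([t'-s,t'+s)\), where \(t'\) is a later start time or \(C\). These intervals are disjoint. The two
machines never change jobs simultaneously, so we obtain one block of duration \(C\) that satisfies
\eqref{eq:setup}.

We enumerate \(g\), \(g'\) and their lengths, and use the dynamic program for the first problem with
two restrictions. The only opening move uses \(g\). The job \(g'\) is used as a host, and its move
leads to a second copy of the states in which only nest moves are allowed; the single final walk must
end in the copy of \(s\). By Lemma~\ref{lem:one}, some optimal plan obeys these restrictions.
Lemmas~\ref{lem:rich} and~\ref{lem:absorb} turn any accepted plan into a block with the same first and
last host.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For every fixed \(s\), problem \(P2,S1\mid s_j=t_j=s\mid C_{\max}\) has a pseudo-polynomial algorithm
and an FPTAS. Together with the hardness results of \citet{hasani2026a}, this settles its
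classification: it is weakly NP-hard for each fixed \(s\) and strongly NP-hard when \(s\) is part of
the input. Under the Exponential Time Hypothesis, the best exponent of \(E\) lies between two positive
powers of \(s\), in the sense of Theorem~\ref{thm:main} and Corollary~\ref{cor:eth}.

Two questions remain. Corollary~\ref{cor:eth} does not exclude a running time of the form
\(f(s)E^{O(1)}\). It is also open whether bounded job-dependent loading and unloading times allow a
pseudo-polynomial algorithm. Our proof reverses segments in time, and this operation need not preserve
feasibility in that model.

\appendix

\section{Proof of the lemma on rich positions}
\label{app:rich}

We prove Lemma~\ref{lem:rich}. Choose \(\rho\) jobs on each side as \emph{reserves}, so that any two of
their \(2\rho\) lengths differ by at least \(2D\) and none is close to \(y\). A greedy choice succeeds:
each chosen job excludes fewer than \(4D\) lengths, \(y\) excludes fewer than \(2D\), and \(R=8\rho D\).
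All other jobs are \emph{ordinary}.

A set \(Z\subseteq A\cup B\) is \emph{exchangeable} if \(Z\cap A\) and \(Z\cap B\) have the same total
length and the same number of reserves. Exchanging \(Z\) moves each of its jobs to the other side. This
preserves \eqref{eq:position}, the exit value, and the number of reserves on each side. Two successive
exchanges amount to one exchange of the symmetric difference. The exchanges needed below can be found by
a subset-sum recursion that records a signed total length and signed numbers of jobs of the relevant
kinds.

The procedure has three phases. It stops as soon as the position is final.

\subsection{Reducing the exchangeable sets}

\paragraph{Phase 1.}
As long as some ordinary job is playable, possibly after an exchange, make this exchange and play the job.

Let \((x;A,B)\) be the resulting position. A job in an exchangeable set has length at most \(e(B)\), so
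its length is not close to \(x+e(B)\). It is on the active side or can be moved there. Hence every
ordinary job in an exchangeable set has length close to \(x\). This remains true after further exchanges
and after the removal of pairs with one job on each side.

\paragraph{Phase 2.}
Suppose that, for some \(L\) close to \(x\), a possibly empty exchange leaves at least two ordinary jobs
of length \(L\) on each side. Make this exchange and remove one such job from each side. The exit value is
unchanged. The active side still has a job of length \(L\) and a reserve, so \(e(A)>x+D\) and
\eqref{eq:position} holds. Repeat as long as possible.

After this phase,
\begin{equation}
\text{there are no \(8D\) disjoint exchangeable sets that each contain an ordinary job.}
\tag{A.1}
\label{eq:few-exchanges}
\end{equation}
Indeed, only \(2D-1\) lengths are close to \(x\), so five such sets would contain ordinary jobs of one
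length \(L\). One side has at most one ordinary job of this length. Four of the sets therefore contain such
jobs only from the other side. Exchanging two of these four would allow Phase 2 to continue.

\subsection{Playing the remaining jobs}

\paragraph{Phase 3.}
No more exchanges are made. Call the sides 1 and 2, and let \(r_i\) be the number of reserves played by side
\(i\). The active side \(i\) follows the first applicable rule:
\begin{enumerate}
\item if it has no ordinary job, it plays a reserve;
\item if both sides have ordinary jobs and \(r_i<r_{3-i}\), it plays a reserve;
\item if it has a playable ordinary job, it plays one;
\item otherwise it plays a reserve, and we call this play \emph{forced}.
\end{enumerate}
If it has at least five reserves, it chooses a playable one such that the new state is not close to the
length of the shortest ordinary job, if any, of the side that is active next. This is possible. Playability
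excludes two open intervals of length \(2D\). The extra requirement excludes one such interval for nest moves
and one for host moves. Each interval contains at most one reserve length. With fewer reserves, the side
chooses any playable one.

A side with at least three reserves has a playable one. So does a side without ordinary jobs, if the position
is not final. To see this, note that its set \(A\) is nonempty, and that a single remaining job is playable by
\eqref{eq:position}. If two reserves remain and neither is playable, one has length close to \(x+e(B)\). The
length of the other is then close to \(y\), which was excluded.

It remains to prove that a side with ordinary jobs always has at least three reserves. Suppose that this fails
first for side 2, and consider the plays up to that moment. Side 2 has ordinary jobs throughout. A \emph{turn}
is a maximal sequence of plays by one side.

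\paragraph{Forced plays.}
Call a forced play a \emph{stall} if the shortest ordinary job of the active side has length close to the
current state \(x\).

The quantity \(x+e(B)\), evaluated whenever a given side is active, decreases by the length of each job that
this side plays and does not change otherwise. Suppose that an ordinary job has length close to \(x+e(B)\) at a
forced play. The reserve played has length at least \(2D\). Hence this job has length at least \(x+e(B)+D\)
whenever its side is active later, and it is playable from then on.

At a forced play that is not a stall, all ordinary jobs of the side have lengths close to \(x+e(B)\). Each side
therefore makes at most one such play. Next, let \(x_0\) be the state at the first stall of a side. Its ordinary
jobs that are ever unplayable again have lengths close to \(x_0\). All stalls of this side thus occur at states
in \((x_0-2D,x_0+2D)\). Finally, a turn contains at most one stall. If the turn continues after a stall, the
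state has fallen by at least \(2D\) and is at least \(D\) below all ordinary lengths of the side.

\paragraph{The difference \(d=r_1-r_2\).}
While both sides have ordinary jobs, side 1 raises \(d\) above zero only by forced plays. It makes at most one
per turn, apart from a single additional one. Every turn of side 2 that begins with \(d>0\) begins with a
reserve. Hence \(d\le2\), and by symmetry \(d\ge-2\).

Once side 1 has no ordinary job, it plays a reserve in every turn, while side 2 plays reserves only when forced.
From then on, \(d\) falls by at most two over any period. If \(d\) ever reached \(7\), we would have
\(r_2\le r_1-5\le\rho-5\) afterwards, contrary to our assumption. Thus
\[
-4\le d\le6
\]
throughout.

\paragraph{Counting stalls.}
Consider the plays made before \(r_2\) reaches \(\rho-11\). During these plays, both sides have at least five
reserves. By the way reserves are chosen, no stall directly follows the play of a reserve. An ordinary job is
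therefore played between any two stalls.

Label each stall by the active side, the state, and the value of \(d\). There are fewer than
\(2\cdot4D\cdot11=88D\) labels. The jobs played from one stall up to the next stall with the same label form an
exchangeable set, and this set contains an ordinary job. By \eqref{eq:few-exchanges}, each label occurs at most
\(8D\) times. Hence there are at most \(704D^2+2\) forced plays.

While both sides have ordinary jobs, only forced plays increase \(\max\{r_1,r_2\}\). Afterwards, only forced
plays increase \(r_2\). Consequently,
\[
800D^2-11=\rho-11\le704D^2+2,
\]
which is false. Phase 3 therefore reaches a final position. Every step plays or removes a job and takes time
polynomial in the total length. This proves Lemma~\ref{lem:rich}. \qed

\end{document}
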